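# Optimal Oriented Flattening of a Riemannian Disc Has Exactly Half the Conformal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The embedding method of Arabadjis minimizes the squared distance between the differential of a map and a freely aligned orthonormal frame. We ask how much this optimum gains over the best conformal map, when a smooth Riemannian disc is mapped to the plane with free boundary and the frames have a fixed orientation. If conformal maps may have critical points, the gain is exactly a factor of two, for every metric. The identity behind this has three further consequences. (a) Minimizers exist, although the error is not quasiconvex, and each is obtained from a best conformal map by one Dirichlet problem. (b) In nonpositive curvature there is, up to rigid motions, at most one stable equilibrium whose frame has no vortices. On a geodesic disc of curvature $-1$ it exists exactly up to radius $2.482\ldots$. For large radius, every local minimizer has at least a constant times the area in vortices, and there is a continuum of non-congruent global minimizers. (c) Among discs with curvature $|K|\le1$ and given area below $4\pi$, the spherical cap alone has the largest minimal error.

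## 1 Introduction

This work determines the minimizers of the functional that Arabadjis [1] uses to embed data from local distances, for surfaces of disc type and oriented frames. Given an orthonormal coframe $\alpha$ on an $N$-manifold $\Omega$, the functional is

$$\int_\Omega |d\varphi-\alpha Q|^2\,d\mathrm{vol},\qquad \varphi:\Omega\to\mathbb R^N,\quad Q:\Omega\to O(N). \tag{1}$$

It is minimized by alternating a Poisson problem for $\varphi$ with a Procrustes problem for $Q$. As usual in this subject, an embedding need not be injective.

Theorem 1 of [1] asserts that the iteration converges to a global minimizer, unique up to rigid motions. This cannot hold as stated. On a flat disc, both the identity and the fold $(|x_1|,x_2)$ have zero error. The argument in [1] appeals to convexity in $Q$, but the orthogonal group is not convex. In fact, Gromov's length-preserving maps [2, §2.4.11] make the infimum of (1) zero for every metric.

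We therefore take $N=2$ and allow only rotations. This leaves the error of every map with nonnegative Jacobian unchanged, and gives the as-rigid-as-possible energy of geometry processing [3]. The Poisson step is identified in [1] as a Hodge projection. On a surface, that projection depends only on the conformal structure. This suggests our question: **how much better is the optimal embedding than the best conformal one?**

The closest earlier work falls into three groups.

*Flat domains*: a) John [4] solved the equilibrium equations of this type of elastic material by complex analysis, b) Pinkall and Tervooren [5] gave a Weierstrass representation of the equilibria and a uniqueness theorem, and c) Lewicka and Müller [6] found the sharp rigidity constant of the whole plane. The last two use the conformal–anticonformal splitting and the fact that the Jacobian is a null Lagrangian. We use the same devices, and the holomorphic nature of equilibria is not claimed as new.

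*Curved domains*: a) Airy [7] minimized this error among rotationally symmetric maps of a spherical cap, b) Lewicka and Pakzad [8] proved that the infimum is positive for non-flat metrics, c) Kupferman and Shamai [9] bounded it below in terms of curvature, and d) Maor and Shachar [10] found its asymptotics on shrinking balls. Milnor [11] treats the different problem of worst-case distortion.

*Zeros and branch points*: a) Hedenmalm's zero packing [12] approximates a weight by the modulus of a holomorphic function, and our reduced problem is of that kind, with a different measure, and b) Shearman and Venkataramani [13] study branch points of the Gauss map that lower the bending energy of hyperbolic sheets in $\mathbb R^3$.

The results below are exact statements for curved discs of finite size. Sect. 2 derives the basic identity and Sect. 3 describes the minimizers. Sect. 4 treats hyperbolic discs and the sharp curvature bound. Proofs are in the appendices.

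## 2 Complex formulation of the Euclidean embedding problem

### 2.1 Oriented frames and the quadratic error

A *Riemannian disc* $\Omega$ is a smooth oriented Riemannian surface diffeomorphic to the closed unit disc. Its area is $A$ and its Gauss curvature is $K$. By uniformization, the metric is $\rho^2|dz|^2$ on $\overline{\mathbb D}$, with $\rho$ smooth and positive and $\Delta\log\rho=-K\rho^2$. Unmarked integrals, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to Lebesgue measure on $\mathbb D$, so $\|\rho\|^2=A$.

Identify the target with $\mathbb C$. A positively oriented $\alpha Q$ is then a form $\theta\,dz$ with $|\theta|=\rho$. We call any such measurable $\theta$ a *frame*. For $\varphi\in H^1(\mathbb D;\mathbb C)$, the error (1) becomes

$$\mathcal J[\varphi,\theta]=2\|\varphi_z-\theta\|^2+2\|\varphi_{\bar z}\|^2. \tag{2}$$

The best frame has the argument of $\varphi_z$, which gives the *oriented error*

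$$\mathcal J[\varphi]=2\big\||\varphi_z|-\rho\big\|^2+2\|\varphi_{\bar z}\|^2=\int_\Omega\operatorname{dist}^2(d\varphi,SO(2))\,d\mathrm{vol}. \tag{3}$$

Along the rank-one line $\operatorname{diag}(t,0)$ the integrand is $t^2-2|t|+2$. It is therefore not quasiconvex, and the direct method does not give a minimizer.

### 2.2 The conformal part of a map

Let $\mathcal B$ be the Bergman space of square-integrable holomorphic functions on $\mathbb D$, and let $P$ be the orthogonal projection of $L^2$ onto $\mathcal B$. A *conformal map* is a holomorphic $f$ with $F=f'\in\mathcal B$, where $F$ may have zeros. Its error is

$$\mathcal J[f]=2E(F),\qquad E(F):=\big\||F|-\rho\big\|^2 . \tag{4}$$

Harmonic extension of the boundary values splits every $\varphi\in H^1$ as

$$\varphi=f+\bar g+\psi,\qquad f',g'\in\mathcal B,\quad g(0)=0,\quad \psi\in H^1_0 .$$

We call $f$ the *conformal part* of $\varphi$.

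**Lemma 1.** *The map $\psi\mapsto\psi_z$ is an isomorphism of $H_0^1$ onto $\mathcal B^\perp$. Moreover, $F=f'$ equals $P\varphi_z$, and for every $\theta\in L^2$,*

$$\mathcal J[\varphi,\theta]=\|\theta-F\|^2+\|2\varphi_z-\theta-F\|^2+2\|g'\|^2 . \tag{5}$$

The three terms can be minimized simultaneously. Thus the Poisson step of [1] returns the map $\varphi_\theta$, normalized to mean zero, given by

$$f'=P\theta,\qquad g=0,\qquad \psi_z=\tfrac12(\theta-P\theta),\qquad\text{with}\qquad \mathcal J[\varphi_\theta,\theta]=\|\theta-P\theta\|^2 . \tag{6}$$

## 3 The optimal embedding

### 3.1 The stationarity equation and the factor of two

For $F\in\mathcal B\setminus\{0\}$ put $\theta_F=\rho F/|F|$. The derivative of $E$ at $F$ in direction $G$ is $2\operatorname{Re}\langle F-\theta_F,G\rangle$. We call $F\neq0$ an *equilibrium* if

$$F=P\theta_F . \tag{7}$$

Its associated map $\Phi_F=\varphi_{\theta_F}$ solves the Dirichlet problem

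$$\Delta\Phi_F=2\,\partial_{\bar z}\theta_F\ \text{ in }\mathbb D,\qquad \Phi_F=f\ \text{ on }\partial\mathbb D, \tag{8}$$

where $f'=F$. By (6), $\partial_z\Phi_F=\frac12(\rho+|F|)F/|F|$. So $\theta_F$ is the best frame for $\Phi_F$, and $\mathcal J[\Phi_F]=E(F)$.

The zeros of $F$, counted with multiplicity, are the *vortices* of the equilibrium. By (8), $\Phi_F$ is smooth in $\mathbb D$ away from them. Around a vortex the frame winds while $|\partial_z\Phi_F|\ge\rho/2$, so $\Phi_F$ is not $C^1$ there. Unless stated otherwise, local minimality refers to the norm of $H^1$ for $\mathcal J$ and of $\mathcal B$ for $E$.

**Theorem 1.** *Let $\Omega$ be any Riemannian disc.*

*(a) Every $\varphi\in H^1$, with conformal part $f$, satisfies $\mathcal J[\varphi]\ge\frac12\mathcal J[f]$.*

*(b) The following extrema are attained, and*

$$\min_{\varphi\in H^1}\mathcal J[\varphi]=\frac12\min_{f\ \mathrm{conformal}}\mathcal J[f]=A-\max_{F\in\mathcal B\setminus\{0\}}\frac{\big(\int\rho|F|\big)^2}{\|F\|^2}. \tag{9}$$

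*Up to translations, every minimizing sequence of $\mathcal J$ has a subsequence converging strongly in $H^1$.*

*(c) Up to translations, the local minimizers of $\mathcal J$ are exactly the maps $\Phi_F$ with $F$ a local minimizer of $E$. The same holds for global minimizers.*

An optimal embedding thus has the boundary values of a best conformal map. Relaxing the interior removes exactly half of that map's error.

### 3.2 Iterative determination of equilibria

By (6), the oriented iteration of [1] gives $\theta_{k+1}$ the argument of $\theta_k+P\theta_k$. If $\varphi_z$ is replaced by $2\varphi_z-\theta_k$ before the Procrustes step, one obtains at the same cost

$$F_{k+1}=P\theta_{F_k}. \tag{10}$$

This is the Gerchberg–Saxton iteration of phase retrieval [14], applied in $\mathcal B$.

**Proposition 1.** *For any $F_0\in\mathcal B\setminus\{0\}$, the sequence (10) is well defined and satisfies $E(F_{k+1})\le E(F_k)-\|F_{k+1}-F_k\|^2$. It is precompact in $\mathcal B$, and its limit points are equilibria.*

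Limit points need not be optimal. On the flat unit disc, $F=\frac{2(m+1)}{m+2}z^m$ is an equilibrium for each $m\ge1$, with

$$\Phi_F=\frac{z^{m+1}}{m+2}\big(1+|z|^{-m}\big),\qquad \mathcal J[\Phi_F]=\frac{\pi m^2}{(m+2)^2}.$$

These maps have positive Jacobian off the origin, so they are also fixed points of the unmodified scheme of [1].

### 3.3 Stability and vortices

An equilibrium is *stable* if its second variation is nonnegative:

$$\int\frac{\rho}{|F|^3}\big(\operatorname{Im}G\bar F\big)^2\le\|G\|^2\qquad\text{for all }G\in\mathcal B. \tag{11}$$

**Proposition 2.** *(a) Every local minimizer of $E$ is a stable equilibrium.*

*(b) Let a $C^1$ immersion $\varphi$ of $\overline{\mathbb D}$ be a local minimizer, in the $C^1$ norm, of the error (1) minimized over $Q\in O(2)$. Then, up to a Euclidean motion, $\varphi=\Phi_F$ for a stable equilibrium $F$ without vortices.*

Let $\tau$ be the solution of

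$$\Delta\tau=K\rho^2\ \text{ in }\mathbb D,\qquad \tau=0\ \text{ on }\partial\mathbb D .$$

Then $\tau+\log\rho$ is harmonic, so $\rho e^\tau=|F_C|$ for a zero-free $F_C\in\mathcal B$. This is the derivative of Chebyshev's conformal map, which preserves length along the boundary [11].

**Theorem 2.** *(a) On any Riemannian disc, every stable equilibrium has at least $\pi\ell^2/(4A)-1$ vortices, where $\ell$ is the geometric mean of $\rho$ on $\partial\mathbb D$.*

*(b) If $K\le0$, there is at most one stable equilibrium without vortices, up to a unimodular factor. It can exist only if*

$$\int_\Omega e^{2\tau}\,d\mathrm{vol}\le2\int_\Omega e^{\tau}\,d\mathrm{vol}. \tag{12}$$

*If in addition $\rho$ is radial, (12) is also sufficient.*

## 4 Evaluation on curved discs

### 4.1 Hyperbolic discs

Write $A(t)=4\pi\sinh^2(t/2)$ for the area of a disc of radius $t$ in curvature $-1$. Define $R_*=2.482\ldots$ by requiring $x=\sinh^2(R_*/2)$ to be the positive root of $x=2\log(1+x)$.

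**Theorem 3.** *Let $\Omega$ be the geodesic disc of radius $R$ in curvature $-1$.*

*(a) For sufficiently small $R$, the global minimizer of $\mathcal J$ is unique up to rigid motions and has no vortices.*

*(b) A stable equilibrium without vortices exists if and only if $R\le R_*$.*

*(c) Every stable equilibrium has at least $\frac{A(R)}{16\pi}-\frac34$ vortices. Let $n(t)$ count those within distance $t$ of the centre. If $R\ge3$ and $1\le t_1<t_2\le R-1$, then, with an absolute constant $C$,*

$$\left|\int_{t_1}^{t_2}\Big(\frac{2\pi n(t)}{A(t)}-1\Big)\,dt\right|\le C\log R. \tag{13}$$

*(d) For sufficiently large $R$, there is a continuum of pairwise non-congruent global minimizers.*

On average over ranges of radii much longer than $\log R$, a stable embedding therefore has one vortex per $2\pi$ of enclosed negative curvature. For $R>R_*$, no local minimizer of $\mathcal J$ is $C^1$. By Proposition 2(b), the original error (1) then has no immersed $C^1$-local minimizer either.

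### 4.2 Spherical caps and the sharp error bound

Let $\hat\rho(r)$ be the mean of $\rho$ over $\{|z|<r\}$, and write $\hat\rho=\hat\rho(1)$.

**Theorem 4.** *(a) If $\rho$ is radial and $K\ge0$, the global minimizer of $\mathcal J$ is unique up to rigid motions. It is $\frac z2\big(\hat\rho+\hat\rho(|z|)\big)$, with error $A-\pi\hat\rho^{\,2}$.*

*(b) Every Riemannian disc with $|K|\le1$ and $A<4\pi$ satisfies*

$$\min\mathcal J\le A-\frac{4\pi(4\pi-A)}{A}\log^2\frac{4\pi}{4\pi-A}. \tag{14}$$

*Equality holds if and only if $\Omega$ is a cap of the unit sphere.*

On a cap, the map in (a) is Airy's projection, which is thus optimal for $\mathcal J$ without any symmetry assumption on its competitors. For small $A$, the right side of (14) is $A^3/(192\pi^2)+O(A^4)$.

## 5 Limitations and extensions

The results concern the continuum problem for discs in dimension two. Lemma 1 uses both the complex structure and simple connectivity. Nothing is claimed about the graph discretization of [1].

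Fixing the orientation of the frames does not force a minimizer to be injective or to have nonnegative Jacobian. If nonnegative Jacobian is imposed as a constraint, Theorem 1 only places the infimum between one half and the whole of the best conformal error.

The radius $R_*$ is the threshold for stability in the sense of (11). The radius at which a global minimizer first acquires a vortex lies in $(0,R_*]$ and is not determined here. We also leave open whether a flat disc of general shape can have local minimizers that are not global.

## A Proofs of Lemma 1, Theorem 1 and Proposition 1

**Proof of Lemma 1.** For $\psi\in H^1_0$, integration by parts gives $\|\psi_z\|=\|\psi_{\bar z}\|$. It also shows that $\psi_z$ and $\overline{\psi_{\bar z}}$ are orthogonal to $\mathcal B$. By the Poincaré inequality, $\psi\mapsto\psi_z$ is injective with closed range. By Weyl's lemma, the orthogonal complement of that range is $\mathcal B$. Hence $F=P\varphi_z$ and

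$$\|\varphi_{\bar z}\|^2=\|g'\|^2+\|\psi_{\bar z}\|^2=\|g'\|^2+\|\varphi_z-F\|^2 .$$

Substitute this in (2) and apply the parallelogram law to $\varphi_z-\theta$ and $\varphi_z-F$. ∎

We use two further facts. First, for a frame $\theta$ and $F\ne0$, the law of cosines gives

$$\|\theta-F\|^2=E(F)+\int\frac{|F|}{\rho}\,|\theta-\theta_F|^2. \tag{15}$$

Second, suppose $F_k\rightharpoonup F$ weakly in $\mathcal B$. The convergence is then locally uniform, and thin boundary collars contribute uniformly little to $\int\rho|F_k|$ by Cauchy–Schwarz. Therefore

$$\int\rho|F_k|\to\int\rho|F|,\qquad\text{and}\qquad \theta_{F_k}\to\theta_F\ \text{ in }L^2\ \text{ if }F\ne0. \tag{16}$$

The last limit follows by dominated convergence. In particular, $E(F)=\|F\|^2-2\int\rho|F|+A$ is weakly sequentially lower semicontinuous.

**Proof of Theorem 1.** (a) For every frame, (5) gives $\mathcal J[\varphi,\theta]\ge\|\theta-F\|^2\ge E(F)$. Now use (4).

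(b) A minimizing sequence of $E$ is bounded, so a subsequence converges weakly to a minimizer $F$. By (16) the norms converge, so the convergence is strong. Small nonzero constants have smaller $E$ than $0$, so $0$ is not even a local minimizer. Thus $F$ is an equilibrium and $\mathcal J[\Phi_F]=\min E$. With (a), this proves the first equality in (9). Minimizing $E$ along rays proves the second.

Let $\varphi_k$ be a minimizing sequence of $\mathcal J$, with best frames $\theta_k$. By (5) and (15), for large $k$,

$$\mathcal J[\varphi_k]=E(F_k)+\int\frac{|F_k|}{\rho}|\theta_k-\theta_{F_k}|^2+\|2\partial_z\varphi_k-\theta_k-F_k\|^2+2\|g_k'\|^2 .$$

So $F_k$ is minimizing for $E$, and the other three terms tend to zero. Along a subsequence, $F_k\to F\neq0$ strongly. Then $\theta_k-\theta_{F_k}\to0$ in measure, and hence in $L^2$ by boundedness. It follows that $\partial_z\psi_k=\partial_z\varphi_k-F_k\to\frac12(\theta_F-F)$. By Lemma 1, $\varphi_k\to\Phi_F$ in $H^1$ up to translations.

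(c) If $F$ is a local minimizer of $E$, it is an equilibrium. For $\varphi$ near $\Phi_F$ we have $\mathcal J[\varphi]\ge E(P\varphi_z)\ge E(F)=\mathcal J[\Phi_F]$.

Conversely, let $\varphi$ be a local minimizer of $\mathcal J$ with mean zero, and let $\theta$ be a best frame. Then $\varphi$ locally minimizes the convex functional $\mathcal J[\cdot,\theta]$. Hence $\varphi=\varphi_\theta$ and $F=P\theta$. For every frame $\tilde\theta$ sufficiently close to $\theta$ in $L^2$, and every $\tilde F\in\mathcal B$, (6) gives

$$\|\tilde\theta-\tilde F\|^2\ge\|\tilde\theta-P\tilde\theta\|^2\ge\mathcal J[\varphi_{\tilde\theta}]\ge\mathcal J[\varphi]=\|\theta-F\|^2 . \tag{17}$$

If $F=0$, this forces $P\tilde\theta=0$ for all nearby frames. But reversing the sign of $\theta$ on a suitable small set changes $\langle\theta,1\rangle$. So $F\ne0$.

Next take $\tilde F=F$, and let $\tilde\theta$ equal $\theta_F$ on an arbitrary set of small measure and $\theta$ elsewhere. Then (15) and (17) give $\theta=\theta_F$ a.e. Thus $F$ is an equilibrium and $\varphi=\Phi_F$.

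Finally, for $\tilde F$ near $F$, (16) allows the choice $\tilde\theta=\theta_{\tilde F}$, which gives $E(\tilde F)\ge E(F)$. The global statement follows from $\mathcal J[\Phi_F]=E(F)$ and (b). ∎

**Proof of Proposition 1.** Since $\langle F_{k+1},F_k\rangle=\int\rho|F_k|>0$, no iterate vanishes. By Pythagoras and (15),

$$E(F_k)=\|\theta_{F_k}-F_{k+1}\|^2+\|F_{k+1}-F_k\|^2\ge E(F_{k+1})+\|F_{k+1}-F_k\|^2 .$$

Hence the sequence is bounded and its increments tend to zero. Also $E(F_1)\le A-\|F_1\|^2<E(0)$, so any weak limit $F$ of a subsequence $F_{k_j}$ is nonzero. By (16), $F_{k_j+1}\to P\theta_F$ strongly. Thus $F_{k_j}\to F=P\theta_F$ strongly. ∎

## B Proofs of Proposition 2 and Theorem 2

**Proof of Proposition 2.** (a) Put $D_\epsilon=|F+\epsilon G|+|F-\epsilon G|-2|F|\ge0$. Local minimality gives $\int\rho D_\epsilon\le\epsilon^2\|G\|^2$ for small $\epsilon$. Off the zeros of $F$, $\epsilon^{-2}D_\epsilon\to(\operatorname{Im}G\bar F)^2/|F|^3$. Fatou's lemma yields (11).

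(b) After a reflection, $\varphi$ preserves orientation, so the error equals $\mathcal J$ in a $C^1$ neighbourhood of $\varphi$. Write $\varphi_z=a\,u$, with $a>0$ and $|u|=1$ continuous. The vanishing of the first variation gives $\varphi=\varphi_{\rho u}$ up to translation. By (6), $F=P(\rho u)=(2a-\rho)u$.

The second variation gives, for $\eta\in C^1(\overline{\mathbb D})$ and by density for $\eta\in H^1$,

$$\|\eta_z\|^2+\|\eta_{\bar z}\|^2-\int\frac\rho a\,(\operatorname{Im}\eta_z\bar u)^2\ge0 .$$

For real $\beta\in L^2$, completing the square shows

$$|\eta_z-i\beta u|^2+\Big(\frac a\rho-1\Big)\beta^2\ge|\eta_z|^2-\frac\rho a(\operatorname{Im}\eta_z\bar u)^2 .$$

Thus $\mathcal J[\eta,i\beta u]+2\int(a/\rho-1)\beta^2\ge0$. Minimizing over $\eta$ by (6), we get

$$\|P(i\beta u)\|^2\le\int\frac{2a-\rho}{\rho}\,\beta^2 . \tag{18}$$

Hence $2a-\rho\ge0$. It is not identically zero, since $\langle i\beta u,1\rangle\neq0$ for some $\beta$. So $|F|=2a-\rho$ and $\theta_F=\rho u$, and $F$ is an equilibrium. It has no zeros in $\mathbb D$, because $F/|F|=u$ is continuous.

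Given $G\in\mathcal B$ and $r<1$, take $\beta=\frac{\rho}{|F|}\operatorname{Im}(G\bar u)$ on $\{|z|<r\}$ and $\beta=0$ elsewhere. Put $I_r=\int|F|\beta^2/\rho$. By (18),

$$I_r=\operatorname{Re}\langle G,P(i\beta u)\rangle\le\|G\|\sqrt{I_r}.$$

Letting $r\to1$ gives (11). ∎

**Lemma 2.** *A stable equilibrium satisfies*

$$\int\frac{\rho}{|F|}|G|^2\le2\|G\|^2\qquad(G\in\mathcal B). \tag{19}$$

*If it has finitely many zeros, with Blaschke product $B$, then $|F|\ge\frac12|B|\rho e^\tau$ on $\mathbb D$.*

*Proof.* Adding (11) for $G$ and $iG$ gives (19).

The function $w=|BF_C/F|$ is the modulus of a holomorphic function, and $e^{-\tau}w\le\rho/|F|$. Let $\sigma_p$ be the involutive automorphism of $\mathbb D$ exchanging $0$ and $p$. Taking $G=\sigma_p'$ in (19) gives $\int(e^{-\tau}w)\circ\sigma_p\le2\pi$. For $r<1$, the sub-mean value property yields

$$r^2\,w(p)\min_{|z|\le r}e^{-\tau(\sigma_p(z))}\le2 .$$

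As $|p|\to1$, the minimum tends to $1$, because $\tau$ vanishes on the boundary. Since $r$ is arbitrary, $\limsup_{|p|\to1}w(p)\le2$. The maximum principle gives $w\le2$. ∎

**Proof of Theorem 2.** (a) We may assume that $F$ has finitely many zeros, say $n$. On $|z|=r$, the mean of $\log|B|$ is at least $n\log r$, and the mean of $\log|F_C|$ is $\log\ell$. By (7), Lemma 2 and Jensen's inequality,

$$A=\|\theta_F\|^2\ge\|F\|^2\ge2\pi\int_0^1\frac{\ell^2}{4}r^{2n+1}\,dr=\frac{\pi\ell^2}{4(n+1)} .$$

(b) Testing (7) against polynomial multiples of $F$ gives

$$\int|F|\,(|F|-\rho)\,h=0 \tag{20}$$

for every real harmonic polynomial $h$. The projection $P$ is bounded on $L^4$ [15, Ch. 1], so $F\in L^4$. By density, (20) holds for all real harmonic $h\in L^2$.

Since $K\le0$, we have $\tau\ge0$. By Lemma 2, a zero-free stable equilibrium satisfies $|F|\ge\rho e^\tau/2\ge\rho/2$. The function $t\mapsto t(t-\rho)$ is strictly increasing for $t\ge\rho/2$. Taking $h=1$ therefore gives $0\ge\frac14\int\rho^2(e^{2\tau}-2e^\tau)$, which is (12).

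If $F_1,F_2$ are two such equilibria, then $h=\log|F_1/F_2|$ is harmonic and in $L^2$. Subtracting their identities (20) gives

$$\int\Big(|F_1|(|F_1|-\rho)-|F_2|(|F_2|-\rho)\Big)\log\Big|\frac{F_1}{F_2}\Big|=0 .$$

The integrand is positive wherever $|F_1|\ne|F_2|$. So $F_1/F_2$ is a unimodular constant.

Now let $\rho$ be radial. It is nondecreasing, and $\rho e^\tau=\rho(1)$, so (12) reads $\rho(1)\le2\hat\rho$. The constant $F=\hat\rho=P\rho$ is an equilibrium. The mean value property gives $\int(1-\rho/\hat\rho)\operatorname{Re}(G^2)=0$ for $G\in\mathcal B$. Hence

$$\|G\|^2-\int\frac\rho{\hat\rho}(\operatorname{Im}G)^2=\int\Big(2-\frac\rho{\hat\rho}\Big)(\operatorname{Re}G)^2,$$

which is nonnegative under (12). ∎

## C Proof of Theorem 3

Put $s=\tanh(R/2)$ and $x=\sinh^2(R/2)$. Then

$$\rho(r)=\frac{2s}{1-s^2r^2},\qquad \frac{\rho(1)}{\hat\rho}=\frac{x}{\log(1+x)},$$

and the circle at distance $t$ from the centre has $sr=\tanh(t/2)$. Part (b) follows from Theorem 2(b).

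**Part (a).** Rescale $\rho$ and $F$ so that $\hat\rho=1$. The rigidity theorem [16] states that every $v\in H^1(\mathbb D;\mathbb R^2)$ satisfies $\|\nabla v-Q_0\|^2\le C_0\|\operatorname{dist}(\nabla v,SO(2))\|^2$ for some constant rotation $Q_0$, with $C_0$ absolute. Applied to a primitive of $F\in\mathcal B$, it gives a constant $c$ with $|c|=1$ and $\|F-c\|^2\le C_0\||F|-1\|^2$.

The radial function $\rho-1$ has mean zero, so it is orthogonal to harmonic functions. Also $0\le|F|-\operatorname{Re}\bar cF\le\frac12|F-c|^2$. Therefore

$$E(F)-E(1)=\big\||F|-1\big\|^2-2\int(\rho-1)\big(|F|-\operatorname{Re}\bar cF\big)\ge\big(1-C_0\max(\rho-1)\big)\big\||F|-1\big\|^2 .$$

Here $\max\rho=x/\log(1+x)\to1$ as $R\to0$. So for small $R$ the minimizers of $E$ are the unimodular constants.

**Part (c).** The boundary length is $L=2\pi\ell$, and $L^2=4\pi A+A^2$. Theorem 2(a) gives the stated count.

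Let $M(r)$ be the mean of $\log|F|$ on $|z|=r$, which is nondecreasing in $r$. Put $v(t)=M(r)-\log\rho(r)$. We show that $|v(t)|\le C\log R$ for $1\le t\le R-1$.

*Lower bound.* Here $r\ge\tanh\frac12$. Use (19) with $G=z^m$ and $m=\lceil1/(1-r)\rceil$. By Jensen's inequality,

$$\int_{r^2}^{r}\rho(q)\,e^{-M(q)}q^{2m+1}\,dq\le\frac1{m+1}\le1-r .$$

On this interval, $M(q)\le M(r)$ and $\rho(q)\ge\rho(r)/2$, while $q^{2m+1}\ge r^{4m+2}$ is bounded below by a positive absolute constant. The interval has length $r(1-r)$. Hence $e^{-v(t)}\le C$.

*Upper bound.* The kernel of $P$ is $\pi^{-1}(1-z\bar\zeta)^{-2}$, and the mean of $|1-z\bar\zeta|^{-2}$ on $|z|=r$ is $(1-r^2|\zeta|^2)^{-1}$. Put $X=(1-r^2)/(1-s^2)$. By (7) and Jensen's inequality,

$$e^{M(r)}\le\int_0^1\frac{2s\,dq}{(1-s^2q)(1-r^2q)}=\frac{2s}{1-s^2}\,\frac{\log X}{X-1},$$

with the continuous interpretation at $X=1$. Since $1-s^2r^2\le(1-s^2)(1+X)$,

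$$e^{v(t)}\le\frac{X+1}{X-1}\log X\le2+|\log X| .$$

For $t\le R-1$ we have $X\ge\cosh^2(R/2)/\cosh^2(t/2)-1\ge\sinh^2\frac12$. Also $X\le\cosh^2(R/2)$. Thus $e^{v(t)}\le CR$.

*Counting.* We have $d\log r/dt=1/\sinh t$ and $d\log\rho/dt=\tanh(t/2)=A(t)/(2\pi\sinh t)$. By Jensen's formula, $v$ is locally Lipschitz and

$$\frac{2\pi n(t)}{A(t)}-1=v'(t)\coth(t/2)\quad\text{a.e.}$$

The function $\coth(t/2)$ is bounded and monotone on $[1,\infty)$. Integration by parts gives (13).

**Part (d).** Let $F$ minimize $E$. If $|F|$ were radial, $F$ would be a monomial $cz^m$, with $n(t)=m\ge A(R)/(16\pi)-\frac34$ for all $t$. For large $R$ this contradicts (13) on $[1,2]$. So the rotations preserving $|F|$ form a closed proper subgroup of the circle, which is finite.

The minimizers $F(e^{i\gamma}z)$ thus have a continuum of distinct moduli. Orientation-preserving motions of the target do not change $|F|$. Each congruence class therefore accounts for at most two of these moduli. ∎

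## D Proof of Theorem 4

**Part (a).** Since $K\ge0$, $\rho$ is nonincreasing in $r$. The circle means of $|F|$ are nondecreasing. Chebyshev's integral inequality and Cauchy–Schwarz give

$$\int\rho|F|\le\hat\rho\int|F|\le\hat\rho\sqrt\pi\,\|F\|,$$

with equality throughout exactly for constant $F$. So the minimizers of $E$ are the constants of modulus $\hat\rho$, and $\min E=A-\pi\hat\rho^{\,2}$. The stated map has $z$-derivative $\frac12(\hat\rho+\rho)$ and boundary values $\hat\rho z$, so it is $\Phi_{\hat\rho}$.

For a spherical cap, $\rho=2s/(1+s^2r^2)$ with $s>0$. Then $A=4\pi s^2/(1+s^2)$ and $\hat\rho=\frac2s\log(1+s^2)$, which gives equality in (14).

**Part (b).** We use Bol's inequality [17, §2.2]: a Riemannian disc with $K\le1$, area $a$ and boundary length $L$ satisfies $L^2\ge a(4\pi-a)$, with equality only for caps of the unit sphere.

The inequality extends to every smoothly bounded open set $U$ compactly contained in the interior of $\Omega$. Indeed, the area of $U$ is a signed sum of the areas enclosed by its boundary curves, and the $4\pi$-periodic extension of $\sqrt{a(4\pi-a)}$ is even and subadditive.

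*Step 1: rearrangement.* This is the classical level-set argument of Talenti and Bandle; see [18]. Lengths, areas and gradients are those of $\Omega$. For a regular value $t\in(\min\tau,0)$, let $U_t=\{\tau<t\}$ have area $\mu(t)$ and boundary length $L(t)$. Then

$$\mu(4\pi-\mu)\le L^2\le\int_{\partial U_t}|\nabla\tau|\int_{\partial U_t}\frac1{|\nabla\tau|}=\mu'\int_{U_t}K\,d\mathrm{vol}\le\mu\,\mu' . \tag{21}$$

By Sard's theorem, the nondecreasing function $-\log(4\pi-\mu(t))$ has derivative at least $1$ a.e. Its increments are therefore at least those of $t$.

Let $\tau^*$ be the nondecreasing rearrangement of $\tau$ on $[0,A]$, which is continuous. Let $a_0$ be the area of $\{\tau<0\}$. The preceding estimate, and the same estimate for $-\tau$ using $-K\le1$, show that $\tau^*$ is Lipschitz and that a.e.

$$(\tau^*)'(a)\le\frac1{4\pi-a}\quad(a<a_0),\qquad (\tau^*)'(a)\le\frac1{4\pi-A+a}\quad(a>a_0). \tag{22}$$

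The first bound is the smaller one exactly when $a<A/2$. Put $v=e^{\tau^*}$, $w_1=1/(4\pi-a)$ and $w_2=4\pi-A+a$. If $a_0\ge A/2$, then $w_1/v$ is nondecreasing. Otherwise $w_2/v$ is nondecreasing.

*Step 2: comparison.* For positive continuous functions on $[0,A]$, define

$$\Theta(v)=A\int_0^Av^2\Big/\Big(\int_0^Av\Big)^2 .$$

If $v$ and $w/v$ are nondecreasing, then $\Theta(v)\le\Theta(w)$, with equality only if $w/v$ is constant. To see this, normalize so that $\int v=\int w$. Then $w-v$ passes from nonpositive to nonnegative at some point $a_1$, and

$$\int_0^A(w^2-v^2)=\int_0^A(w-v)^2+2\int_0^A\big(v-v(a_1)\big)(w-v)\ge\int_0^A(w-v)^2 .$$

Define $y>0$ by $e^{2y}=4\pi/(4\pi-A)$. Direct integration gives

$$\Theta(w_2)=1+\tfrac13\tanh^2y<1+\tfrac13y^2<\frac{\sinh^2y}{y^2}=\Theta(w_1).$$

So $\Theta(v)\le\Theta(w_1)$ in both cases. Testing (9) with $F_C$ gives

$$\min\mathcal J\le A\Big(1-\frac1{\Theta(v)}\Big)\le A\Big(1-\frac{y^2}{\sinh^2y}\Big),$$

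which is (14).

*Step 3: equality.* Equality requires $a_0\ge A/2$ and $v$ proportional to $w_1$. By (22), this forces $a_0=A$. Then $\mu'=4\pi-\mu$, and equality holds throughout (21) at every regular value. Thus $K=1$ on $\{\tau<0\}$, which has full measure, so $K\equiv1$.

By Hopf's lemma, $\nabla\tau\ne0$ on $\partial\Omega$. Hence $L(t)$ tends to the length of $\partial\Omega$ as $t\uparrow0$. So $\Omega$ attains equality in Bol's inequality and is a spherical cap. ∎
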